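\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A Sharp Accuracy Threshold for\\ Sampling-based Whittle Index Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of approximating the Whittle index from a simulator is determined for restless bandit processes on general state spaces. Suppose that all indices lie in $[0,1]$ and that the marginal work of the optimal policies lies between positive constants $w_-<1<w_+$, a strong form of indexability. Let $H$ be the effective horizon and $\epsilon^*=(w_+-w_-)/(2(w_++w_-))$. Every error larger than $\epsilon^*$ is attained with $O(H^3\log H)$ transitions by simulating two fixed policies. Every error smaller than $\epsilon^*$ requires $\exp(\Omega(H))$ transitions, which is optimal up to logarithmic factors in the exponent, and is PSPACE-hard to attain when the simulator is given explicitly. A subexponential budget also forces a constant loss per time step in a problem where the Whittle index policy is exactly optimal. These lower bounds hold however close $w_-$ and $w_+$ are to one. If the same bounds on marginal work hold for all stationary policies, the threshold disappears: a nested simulation method attains every fixed accuracy at a cost polynomial in $H$ and independent of the state space.
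\end{abstract}

\noindent\textbf{Keywords:} Restless Bandits, Whittle Index, Indexability, Nested Simulation, Markov Decision Processes

\section{Introduction}

In a restless bandit problem, a decision maker repeatedly activates some out of a collection of Markov reward processes, called arms, and the other arms continue to evolve. Generalizing the index of \citet{gittins1979}, \citet{whittle1988} proposed to rank each arm by the charge per activation at which activating and resting it are equally good. This charge is well defined when the arm is indexable. The joint problem is PSPACE-hard \citep{papadimitriou1999}, whereas the index involves one arm at a time and, under further conditions, gives an asymptotically optimal policy \citep{weber1990}. See \citet{ninomora2023} for a review.

For a finite arm with known transition probabilities, indexability is also a computational tool. The states can be made passive one at a time, which gives all indices in cubic or subcubic time \citep{ninomora2020,gast2023}. The quantity behind these algorithms is the marginal work, the extra discounted number of activations caused by activating now. Its positivity is the basis of the conservation-law approach to indexability \citep{bertsimas1996,ninomora2001}. When only a simulator is available, indices have been learned with tables \citep{avrachenkov2022} and with neural networks \citep{nakhleh2021}. The latter work assumes strong indexability, meaning that the advantage of activation is strictly decreasing in the charge.

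On continuous state spaces, even the Gittins index is difficult to compute \citep{scully2025}. \citet{baas2023} approximate it from a simulator alone, by combining stochastic root finding with the optimal stopping method of \citet{chen2018}. For bounded payoffs and a fixed accuracy, that method has a cost polynomial in the horizon and independent of the state space. \citet{baas2023} remark that methods for the Gittins index also serve for the Whittle index, since the definitions are alike. The root finding does carry over. The inner problem, however, is now a two-action Markov decision process. For general processes of this kind, the cost of simulation-based planning is exponential in the horizon \citep{kearns2002}; see \citet{beck2023} and \citet{preprint2026} for later bounds. This leaves the question whether indexability removes the exponential cost, as the stopping structure does.

This paper answers that question. Let $H$ be the effective horizon, let all indices lie in $[0,1]$, and let $\rho$ be the ratio of the upper to the lower bound on marginal work.
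\begin{itemize}
\item If the bounds hold for the \emph{optimal} policies, there is a sharp threshold at the error $\epsilon^*=(\rho-1)/(2(\rho+1))$. Above it, simulating the always-active and always-passive policies suffices. Below it, every method needs $\exp(\Omega(H))$ transitions (Theorem~\ref{thm:threshold}). Since $\epsilon^*\to1/2$ as $\rho\to\infty$, strong indexability alone allows no subexponential method to improve on the constant guess $1/2$ by a fixed margin.
\item The exponential cost also applies to the normalized value and to near-optimal play (Theorem~\ref{thm:policy}). Below the threshold the index is PSPACE-hard to approximate, even though only one arm is involved (Theorem~\ref{thm:pspace}).
\item If the bounds hold for \emph{all} stationary policies, any error $\epsilon$ is attained with $(2\rho H/\epsilon)^{O(\rho^2\log(2\rho/\epsilon))}$ transitions (Theorem~\ref{thm:annealed}).
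\end{itemize}

Hiding a reward at one leaf of a tree is the lower bound argument of \citet{kearns2002}. The difficulty here is that marginal work must stay close to one at every state and every charge, although the hidden reward is worth order $H$. We let the decision maker move in the tree only by accepting a random offer and then refusing the same offer. The cost of such a move is governed by the distance between the offer and the charge. As the offer is uniform, the resulting control problem is the same at all relevant charges. Random offers were used to elicit reservation prices by \citet{becker1964}. The algorithm of Theorem~\ref{thm:annealed} draws on nested planning with entropy regularization \citep{grill2019}, the quadratic convergence of soft policy iteration \citep{cen2022}, and entropy annealing \citep{sethi2025}. Its new ingredient is Lemma~\ref{lem:sensitivity}, which converts bounds on marginal work into a bound on error propagation that is free of $H$.

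Section~\ref{sec:model} defines the model. Section~\ref{sec:prelim} treats marginal work and an auxiliary control problem. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:application} applies the algorithm to dual-speed Bayesian bandits. The longer proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:notation} lists the notation.

\section{Restless bandit processes}\label{sec:model}

An \emph{arm} consists of a standard Borel space $\cS$, transition kernels $P_0$ (passive) and $P_1$ (active), measurable rewards $r_0,r_1:\cS\to[0,1]$, and a discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$ and $x^+=\max(x,0)$, and let $\|\cdot\|$ be the supremum norm. When each activation is charged $\nu\in\mathbb{R}$, the optimal value $V=V(\cdot,\nu)$ is the unique bounded measurable solution of
\begin{equation}\label{eq:bellman}
V=r_0+\gamma P_0V+A^+,\qquad A=r_1-r_0-\nu+\gamma(P_1-P_0)V .
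\end{equation}
We call $A=A(\cdot,\nu)$ the \emph{advantage}. The arm is \emph{indexable} if for each $s$ there is a number $\nu(s)$, the \emph{Whittle index}, such that $A(s,\nu)>0$ exactly when $\nu<\nu(s)$.

A stationary policy is a measurable map $\pi:\cS\to[0,1]$ giving the probability of activation. A set $E$ is identified with the policy $\I_E$. Define
\[
P^\pi=(1-\pi)P_0+\pi P_1,\qquad W^\pi=(I-\gamma P^\pi)^{-1}\pi,\qquad w^\pi=1+\gamma(P_1-P_0)W^\pi .
\]
Here $W^\pi$ is the expected discounted number of activations and $w^\pi$ is the \emph{marginal work}. Fix constants $0<w_-<1<w_+$ and put
\[
\rho=\frac{w_+}{w_-},\qquad \epsilon^*=\frac{\rho-1}{2(\rho+1)} .
\]

\begin{assumption}\label{ass:optimal}
For all $s\in\cS$ we have $A(s,0)\ge0\ge A(s,1)$, and
\begin{equation}\label{eq:slope}
w_-\le\frac{A(s,\nu)-A(s,\nu')}{\nu'-\nu}\le w_+\qquad\text{for all real }\nu<\nu'.
\end{equation}
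\end{assumption}

Such an arm is strongly indexable, and $\nu(s)\in[0,1]$ is the unique root of $A(s,\cdot)$. The root is well conditioned, as an error $\xi$ in the advantage moves it by at most $\xi/w_-$. By Lemma~\ref{lem:slope} below, \eqref{eq:slope} bounds the marginal work of the optimal policies. The second assumption imposes the same bounds on all active sets.

\begin{assumption}\label{ass:all}
For all $s\in\cS$ we have $A(s,0)\ge0\ge A(s,1)$, and $w_-\le w^E(s)\le w_+$ for every measurable $E\subseteq\cS$.
\end{assumption}

A \emph{call} to the simulator takes any pair $(s,a)$ and returns $r_a(s)$ and an independent draw from $P_a(s,\cdot)$. An \emph{$\epsilon$-approximation} is a possibly randomized and adaptive procedure that is given $\gamma$, $w_-$, $w_+$ and a state $s$, and returns a number within $\epsilon$ of $\nu(s)$ with probability at least $2/3$. Let $Q(\epsilon,H)$ be the least worst-case number of calls of an $\epsilon$-approximation valid for all arms that satisfy Assumption~\ref{ass:optimal}. Computation between calls is free.

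\section{Preliminaries}\label{sec:prelim}

\subsection{Marginal work}

Define the signed kernel $G^\pi=\gamma(P_1-P_0)(I-\gamma P^\pi)^{-1}$. For bounded measurable $u$ and $f$,
\begin{equation}\label{eq:G}
u=f+\gamma P^\pi u\quad\Longrightarrow\quad\gamma(P_1-P_0)u=G^\pi f .
\end{equation}
The first lemma is standard for finite arms \citep{ninomora2001}.

\begin{lemma}\label{lem:slope}
For $\nu<\nu'$ there is a policy $\pi$ with $A(\cdot,\nu)-A(\cdot,\nu')=(\nu'-\nu)w^\pi$. For an indexable arm, \eqref{eq:slope} holds if and only if $w_-\le w^{E_\nu}\le w_+$ for all the optimal active sets $E_\nu=\{s:\nu(s)>\nu\}$.
\end{lemma}

\begin{proof}
Let primes denote quantities at the charge $\nu'$. Choose $\pi\in[0,1]$ with $A^+-(A')^+=\pi(A-A')$, taking $\pi=\I(A>0)$ where $A=A'$. By \eqref{eq:bellman}, $V-V'=(\nu'-\nu)\pi+\gamma P^\pi(V-V')$. Hence $V-V'=(\nu'-\nu)W^\pi$, which gives the first claim.

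For an indexable arm, $\pi\to\I_{E_\nu}$ pointwise as $\nu'\downarrow\nu$, and so $w^\pi\to w^{E_\nu}$ by bounded convergence. The continuous function $A(s,\cdot)$ thus has right derivative $-w^{E_\nu}(s)$ at every $\nu$. This gives the second claim.
\end{proof}

In general the norm of $G^\pi$ can be of order $H$. Assumption~\ref{ass:all} rules this out.

\begin{lemma}\label{lem:sensitivity}
Under Assumption~\ref{ass:all}, every stationary policy $\pi$ satisfies $w_-\le w^\pi\le w_+$ and
\[
\|G^\pi f\|\le(\rho-1)\|f\|\qquad\text{for all bounded measurable }f .
\]
In particular, Assumption~\ref{ass:all} implies Assumption~\ref{ass:optimal}.
\end{lemma}

\begin{proof}
For any measurable $E$ we have $W^E-W^\pi=(\I_E-\pi)w^E+\gamma P^\pi(W^E-W^\pi)$. By \eqref{eq:G},
\[
w^E-w^\pi=G^\pi\big[(\I_E-\pi)w^E\big].
\]
Fix $s$. Let $E$ be the positive set in a Hahn decomposition of $G^\pi(s,\cdot)$, let $F$ be its complement, and let $\mu$ be the total variation measure. Then
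\begin{align*}
w^E(s)-w^\pi(s)&=\int_E(1-\pi)w^E\,d\mu+\int_F\pi w^E\,d\mu,\\
w^\pi(s)-w^F(s)&=\int_E\pi w^F\,d\mu+\int_F(1-\pi)w^F\,d\mu .
\end{align*}
Both right-hand sides are nonnegative, so $w^\pi(s)\in[w_-,w_+]$. Adding the equations gives $w_+-w_-\ge w_-\mu(\cS)$, which is the norm bound. The last claim follows from Lemma~\ref{lem:slope}.
\end{proof}

\subsection{Jump systems}\label{sec:jump}

Let $\gamma\ge1/2$ and $p\in(0,1/2]$, and put
\[
\alpha=1-\gamma^3\in[1/H,\,3/H],\qquad
C=\frac{\gamma^2}{2p(1+\gamma p)}\le\frac1{2p},\qquad
c=\frac{\gamma^2p(1+\gamma p)}2\ge\frac p8 .
\]
A \emph{jump system} consists of a finite set $Z$, an initial point $z_0$, a prize set $Z^*\subseteq Z$, and Markov kernels $K_0,K_1,K_2,K_3$ on $Z$. For a prize $g\ge0$ it defines a control problem whose rounds are discounted by $\gamma^3$. In a round at $z$, the controller receives $g\I(z\in Z^*)$, observes a uniform label $j\in\{1,2,3\}$, and chooses $t\in[0,1]$ at cost $Ct^2$. The next point is drawn from $K_j(z,\cdot)$ with probability $t$, and from $K_0(z,\cdot)$ otherwise.

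The value $\Phi_g$ is the unique solution of
\[
\Phi_g=g\I_{Z^*}+\gamma^3K_0\Phi_g+\frac13\sum_{j=1}^3\max_{t\in[0,1]}\big\{\gamma^2tD_g(\cdot,j)-Ct^2\big\},
\qquad D_g(\cdot,j)=\gamma(K_j-K_0)\Phi_g .
\]
When $D_g\le1$, the maximizer is $t=p(1+\gamma p)D_g^+$, and the equation becomes
\begin{equation}\label{eq:jump}
\Phi_g=g\I_{Z^*}+\gamma^3K_0\Phi_g+\frac c3\sum_{j=1}^3\big(D_g(\cdot,j)^+\big)^2 .
\end{equation}

\begin{definition}[Regular jump system]
A jump system is regular with bound $\Gamma\in(0,1/\alpha]$ if the expected discounted number of prizes from $z_0$ is at most $\Gamma$ under every control, and
\begin{equation}\label{eq:regular}
|D_g(z,j)-D_{g'}(z,j)|\le\frac5{\sqrt p}\,\big|\sqrt g-\sqrt{g'}\big|\qquad\text{for all }z,\ j\text{ and }g,g'\in[0,p/25].
\end{equation}
Its yield is the function $\psi(g)=\Phi_g(z_0)/\Gamma$.
\end{definition}

The yield is a supremum of affine functions with slopes in $[0,1]$, so it is nondecreasing and 1-Lipschitz. Since $\Phi_0=0$, we have $\psi(0)=0$, and \eqref{eq:regular} gives $|D_g|\le1$ for $g\le p/25$.

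In the \emph{tree system} of depth $n\ge1$, $Z$ is the set of binary strings of length at most $n$, and $z_0$ is the empty string. The kernel $K_0$ is the identity, $K_1$ and $K_2$ append a zero and a one, and $K_3$ deletes the last bit. An impossible move leaves the string unchanged.

\begin{lemma}\label{lem:tree}
If $Z^*$ is empty or a single leaf, the tree system is regular with bound $1/\alpha$. In the first case $\psi=0$. In the second case $\psi(g)\ge g-6n/H$ for $g\le p/25$.
\end{lemma}

\begin{proof}
The first case is immediate. For the second, let $g\le p/25$ and $\theta=\gamma^{-1}\sqrt{3\alpha/c}$, and define
\[
\phi_0=\sqrt{g/\alpha},\qquad \phi_d=\sqrt{\phi_{d-1}^2+\theta^2/4}-\theta/2\quad(d\ge1).
\]
Then $\phi_{d-1}^2-\phi_d^2=\theta\phi_d$. Each $\phi_d$ is a 1-Lipschitz function of $\phi_0$ that vanishes at zero.

We claim that $\Phi_g(z)=\phi_d^2$, where $d$ is the tree distance from $z$ to the prize. For this candidate, a move from distance $d$ to distance $d-1$ has
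\[
D_g=\gamma\theta\phi_d=\sqrt{3\alpha/c}\;\phi_d .
\]
The reverse move has the opposite value, and an impossible move has value zero. All these numbers are Lipschitz in $\sqrt g$ with constant $\sqrt{3/c}\le5/\sqrt p$, so they are at most one.

For $d\ge1$, exactly one label decreases the distance, and \eqref{eq:jump} reads $\alpha\phi_d^2=(c/3)(3\alpha/c)\phi_d^2$. For $d=0$ it reads $\alpha\phi_0^2=g$. This proves the claim and \eqref{eq:regular}. Finally, $\phi_{d-1}^2-\phi_d^2\le1/\gamma\le2$, so $\psi(g)=\alpha\phi_n^2\ge g-2n\alpha\ge g-6n/H$.
\end{proof}

\section{Whittle index approximation}\label{sec:main}

The main result is the following.

\begin{theorem}[{\sc Accuracy threshold}]\label{thm:threshold}
Let $0<w_-<1<w_+$ and $\epsilon\in(0,1/2)$.
\begin{itemize}
\item[(i)] If $\epsilon>\epsilon^*$, then $Q(\epsilon,H)=O\big(H^3\xi^{-2}\log(2H/\xi)\big)$, where $\xi=w_-(\epsilon-\epsilon^*)$.
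\item[(ii)] If $\epsilon<\epsilon^*$, there are $c_1,c_2,H_0>0$, depending only on $w_-,w_+,\epsilon$, such that for $H\ge H_0$
\[
\exp(c_1H)\le Q(\epsilon,H)\le\exp(c_2H\log^2H).
\]
\end{itemize}
\end{theorem}

Section~\ref{sec:two} proves part (i). Section~\ref{sec:embed} constructs the hard arms, and Section~\ref{sec:lower} derives part (ii) and the other lower bounds. Section~\ref{sec:annealed} gives the method for Assumption~\ref{ass:all}.

\subsection{Approximation from two fixed policies}\label{sec:two}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $a=A(s,0)$ and $b=-A(s,1)$. By \eqref{eq:slope}, $\nu(s)$ lies between
\[
\nu_\ell=\max\{a/w_+,\;1-b/w_-\}\qquad\text{and}\qquad\nu_u=\min\{a/w_-,\;1-b/w_+\}.
\]
These definitions give $w_-\nu_u\le a\le w_+\nu_\ell$ and $w_-(1-\nu_\ell)\le b\le w_+(1-\nu_u)$. Adding them, the width $d=\nu_u-\nu_\ell$ satisfies $w_-(1+d)\le w_+(1-d)$, that is, $d\le2\epsilon^*$. The midpoint is therefore within $\epsilon^*$ of $\nu(s)$. Errors of at most $\xi$ in $a$ and $b$ move the midpoint by at most $\xi/w_-=\epsilon-\epsilon^*$.

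Always activating is optimal at charge zero, and never activating is optimal at charge one. Hence each of $a$ and $b$ is a difference of two expected returns of a known policy, started with the two possible first actions. Each return lies in $[-H,H]$. Truncation after $O(H\log(2H/\xi))$ steps and Chebyshev's inequality for $O(H^2/\xi^2)$ paths complete the proof.
\end{proof}

\subsection{Embedding a jump system in an indexable arm}\label{sec:embed}

Fix $\epsilon\in(0,\epsilon^*)$ and put
\[
\eta=\frac{\epsilon^*-\epsilon}5,\qquad p=\frac12\min\{1-w_-,\;w_+-1\},\qquad \zeta=(1-4\eta)\frac{w_-w_+}{w_-+w_+}.
\]
We first define two candidate advantage functions that agree near the charges zero and one but have distant roots. Let $\tilde F_+$ and $\tilde F_-$ be continuous and piecewise linear, with value $\zeta$ at $2\eta$, value $-\zeta$ at $1-2\eta$, and slope $-1$ outside $[2\eta,1-2\eta]$. Inside this interval, $\tilde F_+$ has slope $-w_-$ up to its root and $-w_+$ after it, and $\tilde F_-$ has these slopes in the opposite order. The roots are $1/2\pm(1-4\eta)\epsilon^*$.

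Let $F_\pm$ be the convolution of $\tilde F_\pm$ with the uniform density on $[-\eta,\eta]$. These functions are continuously differentiable and piecewise quadratic. They have the following properties.
\begin{itemize}
\item[(F1)] Their slopes lie in $[-w_+,-w_-]$, and $F_+\ge F_-$.
\item[(F2)] They coincide and have slope $-1$ outside $(\eta,1-\eta)$. Moreover $F_\pm(0)>0$, and $F_\pm(\nu)=\bar r-\nu$ for $\nu\ge1-\eta$, where $\bar r=1-2\eta-\zeta\in(0,1)$.
\item[(F3)] The root of $F_+$ is at least $1/2+\epsilon^*-3\eta$, and the root of $F_-$ is at most $1/2-\epsilon^*+3\eta$.
\end{itemize}
For (F1), note that $\tilde F_+$ is concave and $\tilde F_-$ is convex on $[2\eta,1-2\eta]$. For (F3), the convolution moves the root of a decreasing function by at most $\eta$, and $4\eta\epsilon^*\le2\eta$.

Let $M=\max\{\|F_+''\|,\|F_-''\|\}$ and define
\begin{equation}\label{eq:constants}
h=\frac{p\min(p,\eta)^2}{25M},\qquad\delta=\eta hw_-,\qquad g(\nu)=h\big(F_+(\nu)-F_-(\nu)\big).
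\end{equation}
None of these depends on $\gamma$. Given a regular jump system with bound $\Gamma\ge2/h$, define on $[0,1]$
\[
f_0=1,\qquad f_1=1+h(F_+''-F_-''),\qquad f_2=1-\alpha\Gamma hF_-'' .
\]
These are probability densities, because $2hM\le1$, $\alpha\Gamma\le1$, and $F_\pm''$ integrates to zero by (F2).

\medskip\noindent{\sc The embedded arm}\smallskip

\noindent Each state carries an \emph{offer} in $[0,1]$. Activation pays the offer, and the passive action pays zero.
\begin{itemize}
\item \textbf{Rounds.} A round at $z\in Z$ takes three steps. The state records the step, $z$, the offer, and the label and flag described next.
\begin{enumerate}
\item The offer is drawn from $f_1$ if $z\in Z^*$, and from $f_0$ otherwise. The action does not affect the transition.
\item The offer $x$ is uniform on $[0,1]$, and the label $j$ is uniform on $\{1,2,3\}$. After activation, the third step is \emph{armed} with probability $p$ and \emph{idle} otherwise. After the passive action it is idle.
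\item The offer $x$ is repeated. If the step is armed and the action is passive, the next round is at a point drawn from $K_j(z,\cdot)$. In all other cases the point is drawn from $K_0(z,\cdot)$.
\end{enumerate}
\item \textbf{Reference cycle and sink.} The reference cycle makes independent offers from $f_2,f_0,f_0$ in turn, forever. The sink offers zero forever. Actions affect neither.
\item \textbf{Initial state.} The state $s_0$ offers $\bar r$. Let $q=1/(\gamma\Gamma h)\le1$. With probability $q$, activation leads to a round at $z_0$ and the passive action leads to the start of the reference cycle. With probability $1-q$, either action leads to the sink.
\end{itemize}

\begin{theorem}[{\sc Indexable embedding}]\label{thm:embed}
The embedded arm satisfies Assumption~\ref{ass:optimal}. We have $0\le g(\nu)\le p/25$, and the expected optimal value on entering a round at $z$ is $B(\nu)+\Phi_{g(\nu)}(z)$, where $B$ does not depend on the jump system. Furthermore:
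\begin{itemize}
\item[(a)] if $\psi(g)\ge g-\delta$ on $[0,p/25]$, then $\nu(s_0)>1/2+\epsilon$;
\item[(b)] if $\psi(g)\le\delta$ on $[0,p/25]$, then $\nu(s_0)<1/2-\epsilon$.
\end{itemize}
\end{theorem}

The full proof is in Appendix~\ref{app:proofs}. Averaging the Bellman equation over the uniform offer produces \eqref{eq:jump}, so the charge influences the relative value of the points of $Z$ only through $g(\nu)$. Regularity keeps the marginal work inside the rounds close to one. At $s_0$ the advantage is $F_-+\psi(g)/h$, which interpolates between $F_-$ and $F_+$.

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $H\ge\max\{2,6/h,6/\delta\}$ and $n=\lfloor\delta H/6\rfloor$. Embed the tree systems of depth $n$ with $\Gamma=1/\alpha\ge2/h$. We call the arm with $Z^*=\emptyset$ \emph{empty}, and an arm with $Z^*=\{z^*\}$ for a leaf $z^*$ \emph{planted}. By Lemma~\ref{lem:tree} and Theorem~\ref{thm:embed}, all these arms satisfy Assumption~\ref{ass:optimal}. The index $\nu(s_0)$ is below $1/2-\epsilon$ for the empty arm and above $1/2+\epsilon$ for every planted arm.

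The arms have the same states and rewards. Say that a call \emph{touches} a leaf if it starts a round at that leaf. As the tree kernels are deterministic, the arguments of a call determine at most one leaf that it touches. A call has the same law for the empty arm and for the arm planted at $z^*$, unless it touches $z^*$.

Take a procedure that makes at most $Q$ calls, and let $z^*$ be a uniform leaf. Couple its two runs so that they agree until $z^*$ is touched. The run on the empty arm is independent of $z^*$, so the runs differ with probability at most $Q2^{-n}$. The output of an $\epsilon$-approximation exceeds $1/2$ with probability at least $2/3$ on a planted arm, and at most $1/3$ on the empty arm. Hence $Q\ge2^n/3$.

For the upper bound we use sparse sampling \citep{kearns2002}. With two actions, bounded rewards, and any fixed error and failure probability, it estimates both optimal action values at a state from $H^{O(H\log H)}$ calls, on any state space. Apply it at the charges
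\begin{equation}\label{eq:grid}
i/\lceil2/\epsilon\rceil,\qquad i=0,\dots,\lceil2/\epsilon\rceil,
\end{equation}
so that with probability at least $2/3$ all advantage estimates are within $w_-\epsilon/2$. Return the first charge with a negative estimate, or $1$ if there is none. By \eqref{eq:slope}, the estimates are nonnegative up to $\nu(s)-\epsilon/2$ and negative beyond $\nu(s)+\epsilon/2$. The output is thus within $\epsilon$ of $\nu(s)$.
\end{proof}

The difficulty is not confined to the index of one state. Pair an arm with a single-state arm that pays $1/2$ when active and zero when passive, and activate exactly one of the two at each time. Up to the constant $H/2$, this is problem \eqref{eq:bellman} with $\nu=1/2$, so the Whittle index policy is optimal. A \emph{planner} chooses an arm at each time, after making calls to the simulator, and may remember everything it has seen.

\begin{theorem}[{\sc Cost of near-optimal play}]\label{thm:policy}
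There are $c_3,H_0>0$, depending only on $w_-$ and $w_+$, such that the following hold for $H\ge H_0$ over the arms satisfying Assumption~\ref{ass:optimal}.
\begin{itemize}
\item[(i)] Estimating $(1-\gamma)V(s,1/2)$ within $c_3$, with probability at least $2/3$, requires at least $\exp(c_3H)$ calls in the worst case.
\item[(ii)] For every planner that makes at most $\exp(c_3H)$ calls per time step, there are an arm and an initial state for which its expected total discounted reward is at least $c_3H$ below that of the Whittle index policy.
\end{itemize}
\end{theorem}

\begin{proof}
Use the arms of the previous proof with $\epsilon=\epsilon^*/2$. Let $s$ be the first step of a round at $z_0$, with offer zero. By (F1) and (F3), $g(1/2)\ge2hw_-(\epsilon^*-3\eta)\ge2\delta$. By Theorem~\ref{thm:embed} and Lemma~\ref{lem:tree}, $V(s,1/2)$ is larger for a planted arm than for the empty arm by
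\[
\Phi_{g(1/2)}(z_0)\ge\frac{g(1/2)-\delta}{\alpha}\ge\frac{\delta H}3 .
\]
The coupling above now proves (i) for all sufficiently small $c_3$.

For (ii), suppose that the planner makes $Q\le2^{n/2}$ calls per step, and count each real transition as one more call. Its runs on the empty arm and on a uniformly planted arm agree for the first $\lceil H^2\rceil$ steps, except with probability $\lceil H^2\rceil(Q+1)2^{-n}$. Total rewards lie in $[0,H]$. Its expected reward on the planted arms, averaged over $z^*$, therefore exceeds the optimum for the empty arm by at most
\[
H\big(\lceil H^2\rceil(Q+1)2^{-n}+e^{-H}\big).
\]
This tends to zero as $H\to\infty$, so for large $H$ the planner loses at least $\delta H/4$ on some planted arm.
\end{proof}

\begin{remark}[Comparison with the Gittins setting]
If $P_0=I$ and $r_0=0$, then $(1-\gamma)V(s,1/2)$ is an optimal stopping value with payoffs in $[-1,1]$. At a fixed accuracy the horizon can be truncated at $O(H)$, and the method of \citet{chen2018} uses polynomially many calls. By Theorem~\ref{thm:policy}(i), this step of the approach of \citet{baas2023} has no counterpart for indexable restless arms.
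\end{remark}

The hardness remains when nothing about the arm is hidden.

\begin{theorem}[{\sc Explicit simulators}]\label{thm:pspace}
Fix rational $w_-$, $w_+$ and $\epsilon\in(0,\epsilon^*)$. For each language in PSPACE, there is a polynomial-time map from inputs to descriptions of arms satisfying Assumption~\ref{ass:optimal}, with $H$ polynomial in the input length, such that $\nu(s_0)>1/2+\epsilon$ for inputs in the language and $\nu(s_0)<1/2-\epsilon$ for all other inputs. A transition needs only a Boolean circuit of polynomial size and a bounded number of draws from given finite distributions and piecewise constant densities.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, turns an interactive proof into a regular jump system and applies Theorem~\ref{thm:embed}.

\subsection{Approximation under bounds for all active sets}\label{sec:annealed}

Fix a charge $\nu\in[0,1]$ and an accuracy $\epsilon\in(0,1)$. Let $\Ent$ be the binary entropy function, with natural logarithms. Define the temperatures
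\[
\tau_k=\rho^3\Big(1-\frac1{4\rho^2}\Big)^k ,
\]
and let $k^*$ be the first $k$ with $\tau_k\le\epsilon^{3/2}/(14\rho^2)$. Put $J=\lceil64\rho^4H/\tau_{k^*}\rceil$ and $T=\lceil H\log J\rceil$.

\medskip\noindent{\sc Annealed nested simulation}\smallskip

\noindent Set $X_0(s)=0$. The random estimate $X_{k+1}(s)$ is obtained as follows.
\begin{itemize}
\item For each $a\in\{0,1\}$, simulate $J^2$ independent paths of $T$ steps from $s$. The first action is $a$, with reward $r_a(s)-\nu a$.
\item At each later state $s'$, compute a fresh estimate $X_k(s')$ and put $\sigma=1/(1+e^{-X_k(s')/\tau_k})$. Take the action $a'=1$ with probability $\sigma$, and $a'=0$ otherwise. Record the reward $r_{a'}(s')-\nu a'+\tau_k\Ent(\sigma)$.
\item Return the average discounted reward for $a=1$ minus that for $a=0$.
\end{itemize}
To approximate $\nu(s)$, compute $X_{k^*}(s)$ at each charge in \eqref{eq:grid}. Return the first charge with a negative result, or $1$ if there is none.

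\begin{theorem}[{\sc Polynomial cost at fixed accuracy}]\label{thm:annealed}
Under Assumption~\ref{ass:all}, annealed nested simulation is an $\epsilon$-approximation. Its number of calls and elementary real operations is at most
\[
(2\rho H/\epsilon)^{O(\rho^2\log(2\rho/\epsilon))},
\]
where the constant in the exponent is absolute.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Each level is a Newton step for the entropy-regularized Bellman equation. By Lemma~\ref{lem:sensitivity}, neither the region of convergence nor the sensitivity to the temperature depends on $H$, and so the number of levels does not depend on $H$ either.

\section{Application to dual-speed Bayesian bandits}\label{sec:application}

In the Bayesian bandits of \citet{baas2023}, the state of an arm is its posterior distribution, $P_1$ updates the posterior with one predicted outcome, and $r_1$ is the posterior mean outcome. Suppose that outcomes lie in $[0,1]$. Suppose also that in a period in which a treatment is not allocated, an outcome still arrives from an outside source with probability $\beta\in(0,1)$. Then
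\begin{equation}\label{eq:dual}
P_0=(1-\beta)I+\beta P_1,\qquad r_0=0 .
\end{equation}
This is a dual-speed arm, a class whose indexability goes back to \citet{glazebrook2002}. Here the state space may be infinite-dimensional.

\begin{corollary}
For any kernel $P_1$ and reward $r_1$, the Whittle index of the arm \eqref{eq:dual} has an $\epsilon$-approximation that uses $\big(2H/(\beta\epsilon)\big)^{O(\beta^{-4}\log(2/(\beta\epsilon)))}$ calls.
\end{corollary}

\begin{proof}
We have $P_1-P_0=(1-\beta)(P_1-I)$. Solving $W^E=\I_E+\gamma P^EW^E$ for $\gamma(P_1-I)W^E$ gives
\[
w^E=\beta+(1-\beta)(1-\gamma)W^E\ \text{ on }E,\qquad
w^E=1+\frac{1-\beta}\beta(1-\gamma)W^E\ \text{ off }E .
\]
Hence $\beta\le w^E\le1/\beta$. At $\nu=1$, equation \eqref{eq:bellman} is solved by $V=0$, with $A=r_1-1\le0$. At $\nu=0$ it is solved by $V=(I-\gamma P_1)^{-1}r_1$, with $A=\beta r_1+(1-\beta)(1-\gamma)V\ge0$. Theorem~\ref{thm:annealed} thus applies with $\rho=\beta^{-2}$.
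\end{proof}

\section{Discussion and conclusion}

Indexability constrains only the optimal policies. A simulation method does not know these policies at the outset and has to pass through suboptimal ones. Theorems~\ref{thm:threshold} and~\ref{thm:annealed} show that this distinction decides the cost. With bounds on marginal work for the optimal policies, the best worst-case accuracy at subexponential cost is already given by two fixed policies. With the same bounds for all active sets, every fixed accuracy has a cost polynomial in the horizon. Consequently, a subexponential guarantee for learning Whittle indices to arbitrary accuracy on general state spaces must use more than strong indexability.

The lower bounds concern the worst case. They leave room for efficient methods under further structure, such as smooth dynamics in low dimension. The exponent in Theorem~\ref{thm:annealed} is too large for the method to be practical as stated. That theorem is also not informative for rested arms, for which $\rho$ can grow with $H$. It remains open whether a cost polynomial in both $H$ and $1/\epsilon$ is possible under Assumption~\ref{ass:all}, and what the best dependence on $\rho$ is.

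\appendix
\section{Proofs of theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
\emph{Step 1: the prize as a function of the charge.}
Let $m_i(\nu)=\int_0^1(y-\nu)^+f_i(y)\,dy$. For all real $\nu$,
\[
\int_0^1(y-\nu)^+F_\pm''(y)\,dy=F_\pm(\nu)-(\bar r-\nu),
\]
since both sides have the same second derivative and vanish for $\nu\ge1$. Therefore
\begin{equation}\label{eq:means}
m_1-m_0=g,\qquad m_0-m_2=\alpha\Gamma h\big(F_--(\bar r-\nu)\big).
\end{equation}

The function $g$ is nonnegative, vanishes outside $(\eta,1-\eta)$, and has $|g''|\le2hM$. Thus $0\le g(\nu)+tg'(\nu)+hMt^2$ for all real $t$, which gives $(g')^2\le4hMg$. It follows that $\sqrt g$ is Lipschitz with constant $\sqrt{hM}$, and that $g\le hM\le p/25$. By \eqref{eq:regular} and \eqref{eq:constants}, for every $z$ and $j$ the function $D(\nu)=D_{g(\nu)}(z,j)$ satisfies
\begin{equation}\label{eq:D}
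|D(\nu)|\le\eta,\qquad|D(\nu)-D(\nu')|\le p|\nu-\nu'|,\qquad D(\nu)=0\ \text{ for }\nu\notin(\eta,1-\eta).
\end{equation}

\emph{Step 2: solution of the Bellman equation.}
Fix $\nu$, and let
\[
B=(1+\gamma+\gamma^2)m_0/\alpha,\qquad U(z)=B+\Phi_{g(\nu)}(z).
\]
Use $U$ as the expected value on entering the next round, and apply backward induction through one round at $z$. We show that the result is $U(z)$. The values found at the three steps then solve \eqref{eq:bellman}, and are optimal by uniqueness.

Put $u=x-\nu$. At the third step, the value is $u^++\gamma K_0U(z)$ if the step is idle, and $\max(u,D)+\gamma K_0U(z)$ if it is armed. The advantages at an armed third step and at the second step are, respectively,
\begin{equation}\label{eq:adv}
u-D\qquad\text{and}\qquad u+\gamma p\big(\max(u,D)-u^+\big).
\end{equation}
The value at the second step is $(1+\gamma)u^++\gamma^2K_0U(z)+e(u)$, where
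\[
e(u)=\Big(u+\gamma p\big(\max(u,D)-u^+\big)\Big)^+-u^+ .
\]
If $D\le0$, then $e=0$. If $D>0$, then
\[
e(u)=\gamma p(D-u)^+\ \text{ for }u\ge0,\qquad e(u)=(u+\gamma pD)^+\ \text{ for }u<0 .
\]
In the latter case, \eqref{eq:D} shows that $e$ is supported in $[-\eta,\eta]$ and that $\nu\in(\eta,1-\eta)$. The range of $x-\nu$ then contains the support of $e$. In both cases,
\[
\gamma\int_0^1e(x-\nu)\,dx=\gamma\,\frac{\gamma p+(\gamma p)^2}2\,(D^+)^2=c\,(D^+)^2 .
\]
Adding the first step and using \eqref{eq:means}, the expected value on entering the round is
\[
(1+\gamma+\gamma^2)m_0+g(\nu)\I(z\in Z^*)+\gamma^3K_0U(z)+\frac c3\sum_{j=1}^3\big(D_{g(\nu)}(z,j)^+\big)^2 .
\]
By \eqref{eq:jump}, this equals $U(z)$.

\emph{Step 3: states other than $s_0$.}
Where the action does not affect the transition, the advantage is the offer minus $\nu$, and Assumption~\ref{ass:optimal} holds. The remaining advantages are those in \eqref{eq:adv}. By \eqref{eq:D}, the first differs from $x-\nu$ by a $p$-Lipschitz function of $\nu$. Since $\max(u,D)$ and $u^+$ are 1-Lipschitz in $\nu$, the second differs from $x-\nu$ by a $2p$-Lipschitz function. The quotients in \eqref{eq:slope} thus lie in $[1-2p,1+2p]\subseteq[w_-,w_+]$. For $\nu\in\{0,1\}$ we have $D=0$, so both advantages equal $x-\nu$ and have the required signs.

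\emph{Step 4: the state $s_0$.}
The expected value on entering the reference cycle is $(m_2+(\gamma+\gamma^2)m_0)/\alpha$. By \eqref{eq:means} and the choice of $q$,
\[
A(s_0,\nu)=\bar r-\nu+\gamma q\Big(\frac{m_0-m_2}\alpha+\Phi_{g(\nu)}(z_0)\Big)=F_-(\nu)+\frac{\psi(g(\nu))}h .
\]
As $\psi$ is nondecreasing and 1-Lipschitz, for any $\nu<\nu'$ there is a $t\in[0,1]$ with $\psi(g(\nu))-\psi(g(\nu'))=t\,(g(\nu)-g(\nu'))$. Hence
\[
A(s_0,\nu)-A(s_0,\nu')=(1-t)\big(F_-(\nu)-F_-(\nu')\big)+t\big(F_+(\nu)-F_+(\nu')\big),
\]
and (F1) gives \eqref{eq:slope}. By (F2), $A(s_0,0)=F_-(0)>0$ and $A(s_0,1)=\bar r-1<0$. This completes the verification of Assumption~\ref{ass:optimal}.

In case (a), $A(s_0,\cdot)\ge F_+-\delta/h=F_+-\eta w_-$. By (F1) and (F3), $\nu(s_0)\ge1/2+\epsilon^*-4\eta>1/2+\epsilon$. In case (b), $A(s_0,\cdot)\le F_-+\eta w_-$, and likewise $\nu(s_0)\le1/2-\epsilon^*+4\eta<1/2-\epsilon$.
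\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
The constants $p$, $h$, $\delta$ of Section~\ref{sec:embed} are rational, and $\delta<1$ because $2\delta\le g(1/2)\le p/25$.

We use the theorem of \citet{shamir1992} in the following form, obtained from his public-coin protocol by repetition and padding. For a language in PSPACE, one can compute in polynomial time from each input an integer $n$ and a Boolean circuit on $2n$ bits. A prover chooses the odd-numbered bits in turn, and after each choice observes the next bit, which is a fair coin. For inputs in the language, some deterministic prover makes the circuit accept with probability at least $1-\delta/4$. For other inputs, every prover is accepted with probability at most $\delta$.

\emph{The jump system.} Let $R=c_4n^2$, where $c_4$ is a large integer constant. The points of $Z$ are the pairs $(v,k)$, with $v$ a binary string of even length at most $2n$ and $k\in\{0,\dots,R\}$. The point $z_0$ has the empty string and $k=0$.

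For $k<R$, every kernel increases $k$ by one. If $v$ is shorter than $2n$, then $K_1$ and $K_2$ also append a zero and a one, respectively, followed by a fair coin. In all other cases $v$ is unchanged. For $k=R$, every kernel returns to $z_0$, which ends an \emph{episode}. The prize set consists of the pairs $(v,R)$ with $v$ complete and accepted.

Take $H=\lceil12+24/h\rceil R$ and $\Gamma=\gamma^{3R}/(1-\gamma^{3R+3})$. This is the discounted number of prizes when every episode is won, and $\Gamma\le1/\alpha$. Since $\gamma^{3R}\ge1/2$ and $1-\gamma^{3R+3}\le6R/H$, we have $\Gamma\ge H/(12R)\ge1+2/h$.

The value $\Phi_g(v,k)$ is the optimal value until the end of the current episode, plus a term that does not depend on $v$. The former is nondecreasing and 1-Lipschitz in $g$. The latter cancels in $D_g$, because all kernels advance $k$ in the same way. Thus $D_g$ is 1-Lipschitz in $g$. As $|g-g'|\le2|\sqrt g-\sqrt{g'}|$ on $[0,1]$, the system is regular with bound $\Gamma$.

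\emph{The yield.} If the input is not in the language, each episode is won with probability at most $\delta$ under every control. Hence $\psi(g)\le\delta g\le\delta$.

If the input is in the language, let $t^*=12n/(\delta R)$, which is at most one for large $c_4$. Choose $t=t^*$ when the label appends the next bit of the successful prover, and $t=0$ otherwise. Without the deadline, completing $v$ would take $3n/t^*=\delta R/4$ rounds on average. By Markov's inequality, each episode is won with probability at least $1-\delta/2$. The total discounted cost is at most
\[
C(t^*)^2/\alpha\le(t^*)^2H/(2p)=O(1/c_4),
\]
which is below $\delta/2\le\delta\Gamma/2$ for large $c_4$. Hence $\psi(g)\ge(1-\delta/2)g-\delta/2\ge g-\delta$.

Theorem~\ref{thm:embed} now gives the two bounds on $\nu(s_0)$. The embedded arm is described by the circuit, by $R$ and $H$, and by a fixed number of rationals of polynomial bit length.
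\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:annealed}]
Fix $\nu\in[0,1]$. Let $\ell_\tau(x)=\tau\log(1+e^{x/\tau})$ for $\tau>0$, and $\ell_0(x)=x^+$. Direct differentiation gives
\begin{equation}\label{eq:softplus}
0\le\ell_\tau'\le1,\qquad0\le\ell_\tau''\le\frac1{4\tau},\qquad
\ell_\tau(x)=x\ell_\tau'(x)+\tau\Ent(\ell_\tau'(x)),\qquad
|\ell_\tau-\ell_{\tau'}|\le|\tau-\tau'| .
\end{equation}
Let $(V_\tau,A_\tau)$ be the bounded solution of \eqref{eq:bellman} with $A^+$ replaced by $\ell_\tau(A)$. It exists and is unique, since the associated operator on $V$ is monotone and maps $V+y$ to its value at $V$ plus $\gamma y$ for constant $y$. Thus $A_0=A(\cdot,\nu)$. By Lemma~\ref{lem:sensitivity}, \eqref{eq:slope} holds, and so $\|A_0\|\le w_+\le\rho$.

\emph{Step 1: dependence on the temperature.}
For $\tau,\tau'\ge0$, choose $\pi\in[0,1]$ with $\ell_\tau(A_\tau)-\ell_\tau(A_{\tau'})=\pi(A_\tau-A_{\tau'})$. Then
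\[
V_\tau-V_{\tau'}=\big(\ell_\tau(A_{\tau'})-\ell_{\tau'}(A_{\tau'})\big)+\gamma P^\pi(V_\tau-V_{\tau'}).
\]
By \eqref{eq:G}, \eqref{eq:softplus} and Lemma~\ref{lem:sensitivity},
\begin{equation}\label{eq:temp}
\|A_\tau-A_{\tau'}\|\le\rho|\tau-\tau'| .
\end{equation}
Next choose $\pi\in[0,1]$ with $\ell_\tau(A_\tau)-\ell_\tau(0)=\pi A_\tau$. The function $u=V_0-V_\tau+H\ell_\tau(0)$ satisfies $u=(A_0^+-\pi A_0)+\gamma P^\pi u$. Therefore $\|A_0-A_\tau\|\le(\rho-1)\|A_0\|$, and
\begin{equation}\label{eq:start}
\|A_\tau\|\le\rho^2 .
\end{equation}

\emph{Step 2: one level.}
Write $\|Y\|_2=(\E Y^2)^{1/2}$. We prove by induction that
\begin{equation}\label{eq:invariant}
\sup_s\|X_k(s)-A_{\tau_k}(s)\|_2\le\tau_k/\rho\qquad(0\le k\le k^*).
\end{equation}
For $k=0$ this is \eqref{eq:start}. Assume it for some $k<k^*$, and abbreviate $\tau=\tau_k$, $X=X_k$ and $\sigma=\ell_\tau'(X)$.

As each estimate is fresh, the paths follow the stationary policy $\pi=\E\sigma$ after their first step. Their expected one-step reward is $f=r_0+\pi(r_1-r_0-\nu)+\tau\E\Ent(\sigma)$. Without truncation at $T$, the mean of $X_{k+1}$ would therefore be
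\[
\bar A=r_1-r_0-\nu+\gamma(P_1-P_0)\bar V,\qquad\text{where }\bar V=f+\gamma P^\pi\bar V .
\]
By \eqref{eq:softplus}, the function
\[
\Delta=\ell_\tau(A_\tau)-\pi A_\tau-\tau\E\Ent(\sigma)
=\E\big[\ell_\tau(A_\tau)-\ell_\tau(X)-\ell_\tau'(X)(A_\tau-X)\big]
\]
satisfies $0\le\Delta\le\E(A_\tau-X)^2/(8\tau)\le\tau/(8\rho^2)$. The equation for $V_\tau$ can be written as $V_\tau=f+\Delta+\gamma P^\pi V_\tau$. Hence $A_\tau-\bar A=G^\pi\Delta$, and Lemma~\ref{lem:sensitivity} gives
\[
\|A_\tau-\bar A\|\le\tau/(8\rho).
\]

Every recorded reward is at most $1+\tau_0\le2\rho^3$ in absolute value, and $\gamma^T\le1/J$. The truncation bias and the standard deviation of $X_{k+1}(s)$ are thus each at most $4\rho^3H/J\le\tau/(16\rho)$. By \eqref{eq:temp}, $\|A_\tau-A_{\tau_{k+1}}\|\le\tau/(4\rho)$. Adding the four errors,
\[
\|X_{k+1}(s)-A_{\tau_{k+1}}(s)\|_2\le\frac\tau\rho\Big(\frac18+\frac1{16}+\frac1{16}+\frac14\Big)=\frac\tau{2\rho}\le\frac{\tau_{k+1}}\rho .
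\]
This proves \eqref{eq:invariant}.

\emph{Step 3: accuracy and cost.}
By \eqref{eq:temp} and \eqref{eq:invariant}, $\|X_{k^*}(s)-A(s,\nu)\|_2\le2\rho\tau_{k^*}$. The grid \eqref{eq:grid} has at most $4/\epsilon$ points, and $1/w_-\le\rho$. By Chebyshev's inequality, the probability that some estimate has an error above $w_-\epsilon/2$ is at most
\[
\frac4\epsilon\cdot\frac{(2\rho\tau_{k^*})^2}{(w_-\epsilon/2)^2}\le\frac{64\rho^4\tau_{k^*}^2}{\epsilon^3}\le\frac{64}{196}<\frac13 .
\]
Outside this event the output is within $\epsilon$ of $\nu(s)$, as shown below \eqref{eq:grid}.

If $N_k$ is the number of calls made by $X_k$, then $N_0=0$ and $N_{k+1}\le2J^2T(1+N_k)$. Hence $N_{k^*}\le(4J^2T)^{k^*}$. We have $k^*=O(\rho^2\log(2\rho/\epsilon))$. Also $\tau_{k^*}\ge\frac34\epsilon^{3/2}/(14\rho^2)$, so $J$ and $T$ are polynomial in $\rho$, $H$ and $1/\epsilon$. Each call is accompanied by a bounded number of real operations, and the stated bound follows.
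\end{proof}

\section{Notation Table}\label{app:notation}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Symbol & Definition & Defined in\\
\midrule
$\gamma$, $H$ & Discount factor and effective horizon & Sec.~\ref{sec:model}\\
$V$, $A$, $\nu(s)$ & Optimal value, advantage and Whittle index & Sec.~\ref{sec:model}\\
$W^\pi$, $w^\pi$ & Total and marginal work of a policy & Sec.~\ref{sec:model}\\
$w_\pm$, $\rho$, $\epsilon^*$ & Bounds on marginal work, their ratio, and the threshold & Sec.~\ref{sec:model}\\
$G^\pi$ & Kernel mapping one-step rewards to advantages & \eqref{eq:G}\\
$Z$, $Z^*$, $K_j$ & Points, prize set and kernels of a jump system & Sec.~\ref{sec:jump}\\
$\Phi_g$, $D_g$, $\psi$, $\Gamma$ & Its value, gain from a move, yield and bound & Sec.~\ref{sec:jump}\\
$\alpha$, $C$, $c$ & Discount rate per round and control constants & Sec.~\ref{sec:jump}\\
$F_\pm$, $g(\nu)$ & Candidate advantages at $s_0$ and prize at charge $\nu$ & Sec.~\ref{sec:embed}\\
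$\eta$, $p$, $h$, $\delta$ & Constants of the embedding, independent of $H$ & Sec.~\ref{sec:embed}\\
$\tau_k$, $X_k$ & Temperature and advantage estimate at level $k$ & Sec.~\ref{sec:annealed}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
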